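# Parametric resonance and the $\kappa^{2/3}$ mixing time of accelerated regularized Wasserstein proximal sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much acceleration the accelerated regularized Wasserstein proximal method (ARWP) of Tan, Osher and Li can deliver on Gaussian targets with condition number $\kappa$. Their analysis starts from a Gaussian that already has the correct mean. We show that when the mean is wrong, oscillations of the variance can drive it through a parametric resonance. With damping $a$, the error then grows by a factor $\exp(\Theta(1/a))$ before it decays. For fixed regularization, the best constant damping is therefore of order $\kappa^{-1/3}$, and the mean converges in time $\Theta(\kappa^{2/3})$, compared with $\sqrt\kappa$ for kinetic Langevin diffusion. In discrete time, no constant step-size and damping beat order $\kappa^{2/3}$ iterations. With Nesterov's damping, the flow can need time $\exp(c\kappa^{1/3})$. Recentering the score removes the resonance.

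## 1. Introduction

Consider sampling from a density $\pi\propto e^{-V}$ on $\mathbb R^d$. Score-based samplers replace the Brownian motion of Langevin dynamics by a deterministic repulsion $-\nabla\log\rho_t$, where $\rho_t$ is the law of the particles. Adding momentum gives the accelerated information gradient flow [15, 16]. One way to make the score computable is to apply the regularized Wasserstein proximal $\operatorname{WProx}_{T,V}$ of [6] to $\rho_t$. The resulting first-order samplers are analyzed in [5, 12, 13].

Tan, Osher and Li [14] combine the two ideas in the ARWP flow
$$
\dot X=P,\qquad \dot P=-aP-\nabla V(X)-\nabla\log\operatorname{WProx}_{T,V}\rho_t(X),\qquad P_0=0, \tag{1}
$$
and its discretization
$$
P_{n+1}=(1-a\eta)P_n-\eta\nabla\big(V+\log\operatorname{WProx}_{T,V}\rho_n\big)(X_n),\qquad X_{n+1}=X_n+\eta P_{n+1}. \tag{2}
$$
They analyze centered Gaussians with commuting covariances. Linearizing at equilibrium, they obtain a contraction factor $1-\Theta(1/\kappa)$ per step. Its constant beats the corresponding kinetic Langevin constant when $T$ is a fixed fraction of the smallest target variance. Since momentum gives the scale $\sqrt\kappa$ for quadratic optimization, one may hope to improve their result to a non-asymptotic $\sqrt\kappa$ bound. We show that this is impossible once the initial mean may differ from the target mean.

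The closest lower bounds concern other momentum methods. Goujaud, Taylor and Dieuleveut [3] prove that the heavy-ball method does not accelerate on smooth strongly convex functions. Bou-Rabee [2] and Sharma [10] transfer this to Langevin samplers of heavy-ball form. These obstructions need non-quadratic potentials and discrete time. On quadratics, accelerated optimization methods overshoot only by a factor of order $\sqrt\kappa$ [8].

Banman et al. [1] use Floquet theory to show that periodically varying data can destabilize momentum methods through parametric resonance. In ARWP the sampler generates the periodic forcing itself, on a fixed Gaussian target and already in continuous time.

### 1.1. Contributions

As in the analysis of [14], we work with the law $\rho_t$ rather than finitely many particles.

- Section 2 reduces ARWP to a nonlinear oscillator for the standard deviation, which drives a linear oscillator for the mean.
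- Section 3.1 computes the amplification of the mean, including the leading constant in the exponent.
- Section 3.2 proves matching bounds of order $\kappa^{2/3}$ for the flow.
- Section 3.3 extends the lower bound to (2), for every constant step-size and damping.
- Section 3.4 gives a stretched-exponential lower bound for Nesterov's damping.
- Section 3.5 compares with kinetic Langevin diffusion and gives a correction.

Proofs that are only sketched in the main text are given in full in the appendices.

## 2. ARWP for Non-Centered Gaussians

The regularized Wasserstein proximal is $\operatorname{WProx}_{T,V}\rho(x)=\int K(x,y)\rho(dy)$, where $K(\cdot,y)$ is the probability density proportional to $\exp(-V(x)/2-|x-y|^2/(4T))$ [6]. Let $V(x)=x^\top\Lambda^{-1}x/2$, with the spectrum of $\Lambda$ in $[1,\kappa]$. Fix $T\in(0,1)$, the range in which the stationary Gaussian is nondegenerate.

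**Definition 1.** An *instance* is such a matrix $\Lambda$ together with an initial law $\mathcal N(m_0,\Sigma_0)$, where $\Sigma_0\succ0$ commutes with $\Lambda$ and $|\Lambda^{-1/2}m_0|\le1$. For $\varepsilon\in(0,1/4]$, its *settling time* is
$$t_\varepsilon=\sup\{t\ge0:\ |\Lambda^{-1/2}m_t|>\varepsilon\},$$
where $m_t$ is the mean of $\rho_t$ and $\sup\emptyset=0$.

After the change of variables $x\mapsto\Lambda^{-1/2}x$, the Wasserstein-2 distance from $\rho_t$ to any centered law is at least $|\Lambda^{-1/2}m_t|$. Lower bounds on $t_\varepsilon$ thus apply both to the target and to the biased stationary law.

The dynamics decouple in a common eigenbasis. For an eigenvalue $\lambda$ of $\Lambda$, put $\tau=T/\lambda$ and $k=1+\tau$.

**Lemma 1.** *Replace $(t,a,\eta)$ by $(t/\sqrt\lambda,\ a\sqrt\lambda,\ \eta/\sqrt\lambda)$. In this eigendirection, (1) is solved by $X=\sqrt{k\lambda}\,(v+u\xi)$, where $\xi\sim\mathcal N(0,1)$ is constant in time and*
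$$
\ddot u+a\dot u+U'(u)=0,\qquad \ddot v+a\dot v+Q(u)v=0,\qquad \dot u(0)=\dot v(0)=0. \tag{3}
$$
*Here*
$$
W=u^2+2\tau,\qquad U=\tfrac12\big(W-k-k\log(W/k)\big),\qquad Q=1-\tau/W\in[\tfrac12,1).
$$
*With $b=1-a\eta$ and $(u_{-1},v_{-1})=(u_0,v_0)$, the scheme (2) becomes*
$$
\begin{aligned}
u_{n+1}-u_n&=b(u_n-u_{n-1})-\eta^2U'(u_n),\\
v_{n+1}-v_n&=b(v_n-v_{n-1})-\eta^2Q(u_n)v_n .
\end{aligned}\tag{4}
$$

*Proof.* We have $K(\cdot,y)=\mathcal N(y/k,2T/k)$. As computed in [12], the proximal of the law of $X$ is then Gaussian, with mean $m/k$ and variance $\lambda W/k$. The force is $-X/\lambda+k(X-m/k)/(\lambda W)$. Compare the coefficients of $1$ and $\xi$. ∎

The potential $U\ge0$ is a double well. It vanishes at $\pm u_*$, where $u_*=\sqrt{1-\tau}$, and
$$
U'(u)=u(u^2-u_*^2)/W,\qquad U(u)\le(u-u_*)^2\quad\text{for }u\ge u_*. \tag{5}
$$
Write $E=\dot u^2/2+U(u)$ and $E_s=U(0)$. Then $\dot E=-a\dot u^2$.

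When $E>E_s$, the variable $u$ can change sign, meaning that the particles pass through their mean. The regularized score stays smooth at such times, but the stiffness $Q$ briefly drops to $1/2$. These drops occur at almost twice the natural frequency of $v$, which is the condition for parametric resonance.

## 3. Mixing for Quadratic Potentials

The constants $c,C>0$ are universal unless a dependence is indicated. Statements about $(u,v)$ use the rescaled variables of Lemma 1, and statements about instances use the original ones.

### 3.1. Amplification of the Mean

Define
$$
s_c=\sqrt{2/\tau},\qquad g(R)=\int_1^R x^{-3}\sqrt{x-1}\,dx .
$$
Then $g(2)=\pi/16$ and $g(\infty)=\pi/8$.

**Proposition 1.** *Fix $1<R_0<R_1$ and $\delta>0$. There is $\tau_0>0$ such that for each $\tau\in(0,\tau_0]$ there are $a_0,C_1>0$ with the following property. Let $a\le a_0$, $v_0\ne0$, and $u_0=Rs_c$ with $R\in[R_0,R_1]$. Then for all $t\ge C_1/a$,*
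$$
\left|\ \log\frac{|(v,\dot v)(t)|}{|v_0|}-\Big(\frac{g(R)\,\tau}{a}-\frac{at}{2}\Big)\right|\le\frac{\delta\tau}{a}. \tag{6}
$$
*The same holds for (4) if $\eta\le a^{1/7}$ and $C_1/a\le n\eta\le a^{-3}$, with $\dot v_n=(v_n-v_{n-1})/\eta$ and with $at$ replaced by $-n\log b$.*

*Sketch.* For $a=0$ the mean solves a Hill equation. If $u$ has amplitude $s>s_c$, this equation is unstable, with growth rate about $s^{-2}\sqrt{s/s_c-1}$. Damping lowers $\log s$ at rate $a/2$, and integrating the growth rate gives $g(R)\tau/a$. One must also show that the later motion, including the passage through the energy $E_s$, cannot undo this gain. See Appendix B. ∎

The equation for $v$ has bounded coefficients, so $|v|\ge c\,|(v,\dot v)(t)|$ somewhere in $[t,t+1]$. Lower bounds on $|(v,\dot v)|$ therefore apply to the mean itself. For small $\tau$ and large $R$, the mean grows by about $e^{\pi\tau/(8a)}$ and needs time about $\pi\tau/(4a^2)$ to return. The linearization at equilibrium does not show this, because $u$ and $v$ decouple there.

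### 3.2. Continuous Time Mixing

**Proposition 2.** *Let $\kappa\ge2$.*

*(a) For every instance and every $a>0$,*
$$
|\Lambda^{-1/2}m_t|\le C\exp\Big(\frac{C_T}{a}-\frac{at}2\Big)+C\exp\Big(-\frac{ct}{a\kappa}\Big).
$$

*(b) Let $a\in[1/\kappa,1]$ and fix an eigenvalue $\lambda$. For all initial standard deviations in $[1,\sqrt\kappa]$ outside a set of Lebesgue measure $\varepsilon$, the standard deviation in this direction is within $\varepsilon\sqrt\lambda$ of its stationary value whenever*
$$t\ge C_T(a^{-1}+a\kappa)\log^2(\kappa/\varepsilon).$$

*Sketch.* The logarithm of the amplification is controlled by the total variation of $Q$, and each oscillation of $u$ loses a fraction of order $a$ of its energy. The exceptional set in (b) consists of data that stall near the saddle $u=0$. See Appendix C. ∎

**Theorem 1.** *For $\kappa\ge\kappa_0(T)$, the flow (1) satisfies*
$$
c\,T^{1/3}\kappa^{2/3}\ \le\ \inf_{a>0}\ \sup_{\text{instances}}t_\varepsilon\ \le\ C_T\,\kappa^{2/3}\log(1/\varepsilon).
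$$
*The upper bound holds with $a=\kappa^{-1/3}$ in every dimension. The lower bound holds for all $a$ on a single three-dimensional instance, whose initial covariance is isotropic and independent of $\kappa$.*

*Proof.* The upper bound follows from Proposition 2(a).

For the lower bound, take $\tau_0<1$ from Proposition 1 with $[R_0,R_1]=[2,4]$ and $\delta=1/20$. Put $\lambda_T=\max(1,T/\tau_0)$ and
$$\Lambda=\operatorname{diag}(1,\lambda_T,\kappa),\qquad \Lambda^{-1/2}m_0=(0,1,1)/\sqrt2 .$$
Let $\Sigma_0=\sigma_0^2I$, with any $\sigma_0$ that gives $u_0\in[2s_c,4s_c]$ in the second direction.

In that direction $\tau\ge\tau_0T$ and $\lambda_T\le1/\tau_0$. Since $g(2)-\delta>1/8$, the bound (6) gives, for $a\le a_0(T)$,
$$
\sup_t|\Lambda^{-1/2}m_t|\ge e^{cT/a},\qquad t_\varepsilon\ge cT/a^2. \tag{7}
$$

In the third direction, $\ddot v+a\dot v=-Qv/\kappa$ in the original time. Thus $|\dot v|\le2|v_0|/(a\kappa)$ while $|v|\le2|v_0|$. It follows that $|v|\ge|v_0|/2$ up to time $a\kappa/4$, so $t_\varepsilon\ge a\kappa/4$.

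Use (7) if $a\le(T/\kappa)^{1/3}$, and the last bound otherwise. ∎

By Proposition 2(b), the whole law converges at the scale $\kappa^{2/3}$, up to logarithms and the exceptional initial variances.

The two dampings selected in [14] have orders $1$ and $\kappa^{-1/2}$. Both give a worst-case settling time of order $\kappa$. With the second, the mean can first travel a distance $e^{cT\sqrt\kappa}$ from the target.

### 3.3. Discrete Time Lower Bound

The gain found in [14] comes from larger step-sizes, so we allow arbitrary $\eta$.

**Theorem 2.** *Let $\kappa\ge\kappa_0(T)$. For every $\eta>0$ and $a>0$, the scheme (2) satisfies at least one of the following.*

1. *On some instance, $|\Lambda^{-1/2}m_n|>1/4$ at an iteration $n\ge cT^{1/3}\kappa^{2/3}$.*
2. *For some target variance $\lambda\in[1,\kappa]$ and an open interval of initial variances, the variance exceeds $c\kappa^{1/3}\lambda$ infinitely often.*

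The second alternative comes from a step-size resonance, an effect known from molecular dynamics [9]. Appendix D proves the following quantitative form.

**Lemma 2.** *If $a\le c$ and $a^{1/7}\le\eta\le3$, there are a target variance $\lambda\in[1,C]$ and an open interval of initial variances of order $1/a$ for which the variance under (2) exceeds $c/a$ infinitely often.*

*Proof of Theorem 2.* Suppose first that $\eta^2\ge4(1+b)$. Take $\lambda=1$ and $u_0=u_*$, so that $Q\equiv1/k>1/2$. The characteristic polynomial $z^2-(1+b-\eta^2Q)z+b$ is negative at $-1$, so it has a root below $-1$. Since $1$ is not a root, the initial vector $(v_0,v_0)$ is not an eigenvector. Hence the mean diverges.

Now let $\eta^2<4(1+b)$, so that $|b|<1$ and $\eta<3$. For $\lambda=\kappa$, while $|v_j|\le2|v_0|$, we have
$$|v_{n+1}-v_n|\le \frac{2\eta^2|v_0|}{\kappa(1-|b|)}.$$
So $|v_n|\ge|v_0|/2$ for $n\le\kappa(1-|b|)/(4\eta^2)$. This threshold is at least $\kappa/16$ if $b<0$, and at least $a\kappa/12$ if $b\ge0$.

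It remains to treat $a\le(T/\kappa)^{1/3}$. If $\eta\le a^{1/7}$, Proposition 1 with $\lambda=\lambda_T$ gives the first alternative, with $n\ge cT/(a^2\eta)$. Otherwise Lemma 2 gives the second. ∎

### 3.4. Nesterov Damping

The experiments in [14] also use the schedule $1-a_n\eta=(n-1)/(n+2)$. Its continuous-time form is $a(t)=3/t$ [11], which is invariant under the rescaling of Lemma 1.

**Theorem 3.** *Consider (3) with $a(t)=3/t$ and $v_0\neq0$. The constants below depend on $\tau$.*

*(a) For every $\tau\in(0,1)$ and all sufficiently large $u_0$,*
$$\sup_t|v(t)|\ge|v_0|\exp(cu_0^{2/3}).$$

*(b) If $\tau$ is sufficiently small, every interval $[S,CS]$ with $S$ large contains a $u_0$ for which*
$$
\exp(cu_0^{2/3})\le t^{3/2}\,\frac{|(v,\dot v)(t)|}{|v_0|}\le\exp(Cu_0^{2/3})\qquad\text{for all }t\ge Cu_0^{2/3}.
$$

*Consequently, for every $T\in(0,1)$ and all large $\kappa$, some instance with $I\preceq\Sigma_0\preceq\kappa I$ has $t_\varepsilon\ge\exp(c_T\kappa^{1/3})$.*

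*Sketch.* The amplitude of $u$ decays like $u_0t^{-3/2}$, so the resonance lasts for a time of order $u_0^{2/3}$. Afterwards the mean decays only polynomially. Parts (a) and (b) are proved in Appendix E. For the last claim, fix $\lambda$ so that (b) applies and take $S=c_T\sqrt\kappa$. ∎

### 3.5. Comparison with Kinetic Langevin Diffusion

Under kinetic Langevin diffusion, and under the unregularized flow $T=0$, the mean solves the second equation in (3) with $Q\equiv1$. Started at rest, it never exceeds its initial size. With $a=\frac12\kappa^{-1/2}$ it settles in time $O(\sqrt\kappa\log(1/\varepsilon))$. Optimally tuned ARWP is thus slower by a factor of order $\kappa^{1/6}$.

The cause is that the regularized score, unlike the true score, has nonzero mean under $\rho_t$. Subtracting this mean leaves the equation for $u$ unchanged and sets $Q\equiv1$. By Proposition 2(b), the corrected flow then converges at the scale $\sqrt\kappa$, up to logarithms and the exceptional initial variances. With $N$ particles the correction costs $O(Nd)$ operations per step.

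## 4. Discussion

For fixed regularization, $2/3$ is the exact exponent of $\kappa$ for the constant-damping ARWP flow on commuting Gaussians. The constant in (6) is small, so one should not expect to see the resonance in the experiment of [14] with $\kappa=50$ and $a=1$.

Three questions remain. We have not proved a discrete-time upper bound matching Theorem 2. Theorem 3(b) covers certain initial variances, although we expect it to hold for most. Finally, we have not treated finitely many particles.

## Appendix A. Basic estimates

### A.1. Large amplitudes

Let $\Psi$ be a complex solution of $\ddot\Psi+a\dot\Psi+\Psi=0$, and write $\dot\Psi/\Psi=-\alpha+i\omega$. Then
$$\dot\omega=(2\alpha-a)\omega,\qquad \dot\alpha=\alpha^2-a\alpha+1-\omega^2 .$$
For constant $a\in[0,1/2]$, take $\alpha=a/2$ and $\omega=\sqrt{1-a^2/4}$. For $a=3/t$, take $\Psi=H_1^{(1)}(t)/t$. The Hankel asymptotics give $\alpha=3/(2t)+O(t^{-2})$ and $\omega=1+O(t^{-2})$. In both cases, the second for large $t$, we have $\alpha\in[0,1]$, $\omega\in[1/2,2]$ and $|\dot\omega|\le\alpha$.

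For $f\in\{u,v\}$ put $z_f=f-i(\dot f+\alpha f)/\omega$. Then (3) reads
$$
\dot z_u=(-\alpha+i\omega)z_u-\frac{iku}{\omega W},\qquad \dot z_v=(-\alpha+i\omega)z_v-\frac{i\tau v}{\omega W}. \tag{8}
$$
Write $z_u=re^{i\phi}$ and $x+iy=e^{\int\alpha}e^{-i\phi}z_v$. Then $\dot\phi=\omega-k\cos^2\phi/(\omega W)$. Since $k-\tau=1$,
$$
\frac{d}{dt}\binom xy=\frac1{\omega W}\begin{pmatrix}-\tau\sin\phi\cos\phi&\tau-(1+2\tau)\cos^2\phi\\ \cos^2\phi&\tau\sin\phi\cos\phi\end{pmatrix}\binom xy. \tag{9}
$$
A *half-revolution* is an interval on which $\phi$ runs from one multiple of $\pi$ to the next.

**Lemma 3.** *There is a universal $C_0$ such that the following hold on any interval where $r\ge\max(C_0,\tau^{-1/9})$.*

*(a) We have $\dot\phi\asymp1$, and $r(t)=r(t')\exp(-\int_{t'}^t\alpha)+O(1)$ for $t'\le t$. Over a half-revolution, or part of one, $\int\tau/W\,dt\le C/r$.*

*(b) The propagator $N$ of (9) over a half-revolution with initial radius $r$ has determinant $1$. As $r\to\infty$ and $\sup(\alpha+|\omega-1|)\to0$, uniformly in $\tau$, we have $N_{11},N_{22}\to1$ and*
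$$
N_{21}=\frac{\pi+o(1)}{r^2},\qquad N_{12}=\frac\pi{r^2}\Big(\frac r{s_c}-1-2\tau+o\big(1+r/s_c\big)\Big).
$$

*Proof.* Since $\cos^2\phi/W\le r^{-2}$, we have $\dot\phi=\omega+O(r^{-2})$. Also $|\log W|\le C\log r$. The function $\mathcal E=r^2-k\omega^{-2}\log W$ satisfies
$$
\dot{\mathcal E}=-2\alpha r^2+\frac{2k\alpha u^2}{\omega^2W}+\frac{2k\dot\omega}{\omega^3}\log W=-2\alpha\big(\mathcal E+O(\log r)\big).
$$
Thus $\sqrt{\mathcal E}=r+O(1)$ has derivative $-\alpha(\sqrt{\mathcal E}+O(1))$, which gives the formula for $r$.

On a half-revolution, $r$ therefore varies by a bounded factor, and by a factor $1+o(1)$ in case (b). The identity
$$\int_0^\pi\frac{d\phi}{r^2\cos^2\phi+2\tau}=\frac{\pi}{\sqrt{2\tau(r^2+2\tau)}}$$
completes (a). In case (b) it gives
$$\int\frac{\tau\,dt}{\omega W}=\frac{\pi+o(1)}{rs_c},\qquad \int\frac{\cos^2\phi\,dt}{\omega W}=\frac{\pi+o(1)}{r^2}.$$
The matrix in (9) is traceless and its entries have $L^1$ norm $o(1)$. So $\det N=1$, and the diagonal entries of the propagator stay $1+o(1)$. Inserting them into the equations for the off-diagonal entries proves (b). ∎

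### A.2. Two bounds for the mean

If $N$ has positive entries, $xy\ge0$ and $(x',y')^\top=N(x,y)^\top$, then the arithmetic–geometric mean inequality gives Wojtkowski's bound [17]:
$$
x'y'\ge\big(\sqrt{N_{11}N_{22}}+\sqrt{N_{12}N_{21}}\big)^2xy. \tag{10}
$$

Next, define the *gain* $G(t)=\log|(v,\dot v)(t)|+\frac12\int^ta$. Let $a\le1/2$ be nonincreasing. The form $F=\dot v^2+av\dot v+Qv^2$ is comparable to $v^2+\dot v^2$, and $\dot F=-aF+\dot Qv^2+\dot av\dot v$. Hence
$$
|G(t)-G(t')|\le C+C\operatorname{Var}_{[t',t]}Q, \tag{11}
$$
where $\operatorname{Var}$ denotes total variation.

For (4) with small $a$ and $\eta$, replace $\int a$ by $-n\log b$ and use the form $\dot v_n^2+av_{n-1}\dot v_n+Qv_nv_{n-1}$. With $Q$ frozen at $Q(u_n)$, step $n$ multiplies this form by exactly $b$. So (11) holds for the scheme too.

### A.3. Two bounds for the standard deviation

A *run* is an interval between consecutive zeros of $\dot u$.

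**Lemma 4.** *For constant $a\le3$, each finite run multiplies $E$ by at most $1-a/6$.*

*Proof.* Suppose the run starts at energy $e$ and ends at energy at least $e/2$; otherwise we are done. It starts downhill and ends uphill, so it passes a minimum of $U$, say $u_*$. At both endpoints $U\ge e/2$. By (5) the run covers $[u_*,u_*+\sqrt e/2]$, with speed at least $\sqrt{e/2}$ there. It loses at least $a\sqrt{e/2}\cdot\sqrt e/2\ge ae/3$. ∎

**Lemma 5.** *Suppose that on a time interval $|u|\le1$, $-uU'(u)\ge c_1u^2$, $a\le3$ and $|\dot a|\le c_1$. Suppose also that $E\le E_1$, where $E_1\ge1$, and $|E-E_s|\ge\Delta$. Then the interval has length at most $C(c_1)\log(2+E_1/(\tau\Delta))$.*

*Proof.* We have $u^2+\dot u^2\ge\tau|E-E_s|$. So $D=u\dot u+au^2/2$ satisfies
$$\dot D=\dot u^2-uU'+\dot au^2/2\ge c\,(|D|+\tau\Delta).$$
Integrate, using $|D|\le C\sqrt{E_1}$. ∎

## Appendix B. Proof of Proposition 1

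A *turn* is an interval from a local maximum of $|u|$ to the next one, or to infinity if there is none. On any turn, $\operatorname{Var}Q\le1$. For both the flow and the scheme, such maxima occur only where $|u|\ge u_*$.

### B.1. The undamped system

Let $a=0$ and $E\in(0,\infty)\setminus\{E_s\}$. Write $s$ for the maximum of $|u|$, $\Pi(E)$ for the length of a turn, and $A(E)=\int_0^\Pi\dot u^2dt$. Let $M(E)$ be the propagator of $(v,-\dot v)$ over a turn, and $e^{\mu(E)}$ its spectral radius. These are continuous in $E$. By (5), $A(E)\ge cE$.

We have $\det M=1$. Also $M_{11}=M_{22}$, because the periodic coefficient $Q$ is even in time [7, Ch. 1]. Therefore
$$\sinh\mu=\sqrt{(M_{12}M_{21})_+}.$$
If $-M$ has positive entries, its factor in (10) is exactly $e^{2\mu}$.

Put $\Delta_\tau=\exp(-\tau^{-1/24})$, and call $\{|E-E_s|<\Delta_\tau\}$ the *strip*.

**Lemma 6.** *Fix $R'>1$. For sufficiently small $\tau$:*

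*(a) Outside the strip, $\Pi\le2\pi$, and $\mu=0$ if $s\le s_c/2$.*

*(b) For $s\ge R's_c$, the matrix $-M$ has positive entries.*

*(c) As $\tau\to0$, uniformly for $1\le R\le R_1$,*
$$\int_{U(s_c/2)}^{U(Rs_c)}\frac{\mu}{A}\,dE=\tau\,\big(g(R)+o(1)\big).$$

*Proof.* For $s\ge\tau^{-1/8}$, Lemma 3 applies with $N=-M$. It gives (b), and (a) in this range. For $s_c/2\le s\le R_1s_c$ it gives
$$\mu=\pi s^{-2}\Big(\sqrt{(s/s_c-1)_+}+o(1)\Big),\qquad A=\Big(\frac\pi2+o(1)\Big)s^2.$$
Since $dE=(1+o(1))s\,ds$ and $2/s_c^2=\tau$, part (c) follows.

Now let $s\le\tau^{-1/8}$, with $E$ outside the strip. We bound $\Pi$ on both sides.

*Upper bound.* Put $\varrho=\tau^{1/3}$. On $0\le u\le\varrho$ we have $\ddot u\ge u/(4\varrho^2)$. At the minimum of $|u|$, either $u=0$ or $\dot u=0$, and $u^2+\dot u^2\ge\tau\Delta_\tau$. Comparison with the linear equation shows that a turn spends time at most
$$C\varrho\log\frac1{\tau\Delta_\tau}\le C\tau^{7/24}$$
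in $\{|u|\le\varrho\}$.

By (5), $|U'|\ge\frac{16}9|u-u_*|$ on $[\varrho,u_*]$ and $|U'|\ge|u-u_*|$ on $[u_*,\infty)$. Comparing speeds with the corresponding harmonic oscillators bounds the one-way travel times in these two ranges by $3\pi/8$ and $\pi/2$. Hence
$$\Pi\le7\pi/4+o(1),\qquad \int_0^\Pi\frac\tau W\,dt\le C\tau^{7/24}.$$

*Lower bound.* Conservation of energy shows that $w=\frac d{dt}u^2$ solves
$$\ddot w+\big(4-2k/W-4k\tau/W^2\big)w=0.$$
Its zeros are $\Pi/2$ apart, and the coefficient is at most $4-2/(s^2+2)$. Sturm comparison gives $\Pi\ge\pi+c\tau^{1/4}$.

Thus $M$ is a rotation through $\Pi$ plus $O(\tau^{7/24})$, while $|\sin\Pi|\ge c\tau^{1/4}$. So $M_{12}M_{21}<0$ and $\mu=0$. ∎

### B.2. Slow descent of the energy

Fix a small $\tau$ and a bounded range of energies, and let the damping tend to zero. We treat three cases together:

- the flow with constant $a$;
- the flow with $a=3/t$ at large times;
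- the scheme with $\eta\le a^{1/7}$, up to time $a^{-3}$.

In each case, trajectories converge to undamped ones on bounded time intervals. There is also an energy $H=E+o(1)$ such that, uniformly for $t'\le t$,
$$
H(t')-H(t)=(1+o(1))\int_{t'}^ta\dot u^2+o(a). \tag{12}
$$
For the flows, take $H=E$, with no error terms.

For the scheme, the recursion for $u$ is a Störmer–Verlet step in $(u,q)$ of size $h=\eta\sqrt{2/(1+b)}$, followed by $q\mapsto bq$. Here
$$q_n=b\Big(\frac{u_n-u_{n-1}}h-\frac h2U'(u_n)\Big).$$
We use the following fact from backward error analysis [4, Ch. IX]. For each $p$, the Verlet map has a truncated modified Hamiltonian $H=q^2/2+U(u)+O(h^2)$, polynomial in $h$ with smooth coefficients. It is even in $q$, is critical at the equilibria, and changes by $O(h^{p+1})$ per step on compact sets.

With $p=70$, this change is $O(\eta a^{10})$. By evenness, the map $q\mapsto bq$ lowers $H$ by $(1+o(1))a\eta q^2$. This proves (12), with the integral read as a sum and $q$ in place of $\dot u$.

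We now bound the change of $G$ in three ranges of energy.

**Regular energies.** Let $\mathcal J$ be a compact interval avoiding $0$ and $E_s$. A turn starting at $E\in\mathcal J$ lasts $\Pi(E)+o(1)$ and lowers $H$ by $a(A(E)+o(1))$. Its propagator, normalized to determinant $1$, is $M(E)+o(1)$.

Given $\delta'>0$ and $E\in\mathcal J$, there is a norm in which $\|M(E)^{\pm1}\|<e^{\mu(E)+\delta'}$. This inequality persists for nearby matrices. Cut $\mathcal J$ into finitely many short intervals, each with one such norm. Each interval is crossed once, so the changes of norm cost $O(1)$.

Let $a_{\min}$ be the smallest damping during the crossing. Since $\delta'$ is arbitrary, over any part of the crossing $G$ changes in absolute value by at most
$$
\frac1{a_{\min}}\Big(\int_{\mathcal J}\frac\mu A\,dE+o(1)\Big). \tag{13}
$$

**The strip.** For small $\tau$, energies in the strip exceed $2$. By (5), a turn starting there crosses $u_*\le|u|\le u_*+1$ with speed greater than $1$. By (12), it lowers $H$ by at least $ca$. So at most $C\Delta_\tau/a_{\min}+1$ turns start in the strip. By (11), they change $G$ by at most
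$$
C\Delta_\tau/a_{\min}+C, \tag{14}
$$
however long the orbit stays near $u=0$.

**The bottom of a well.** Near $(u_*,0)$, put
$$\mathcal L=H-H(u_*,0)+\frac a2(u-u_*)\dot u=(1+o(1))E.$$
For the flows,
$$
\dot{\mathcal L}=-\frac a2\dot u^2-\frac a2(u-u_*)U'+\frac{\dot a-a^2}2(u-u_*)\dot u\le-\frac56a\mathcal L \tag{15}
$$
once $E$ and $a$ are small, because $(u-u_*)U'/U\to2$ as $u\to u_*$. The same computation holds per step of the scheme, with an extra error $O(\eta a^{10})$. The other well is symmetric.

For constant $a$, once $E\le e$ with $e$ small, the remaining variation of $Q$ is therefore at most $C\int|\dot u|\le C\sqrt e/a+o(1)$.

### B.3. Conclusion

Choose $R'\in(1,R_0)$ with $g(R')\le\delta/4$. Then choose $\tau$ small, then $e$ small, and finally let $a\to0$.

The amplitude falls from $Rs_c$ to $R's_c$ within time $C_1/a$. By Lemma 6(b), the negatives of the propagators in this stage have positive entries. The initial vector is $(v_0,0)$, so after one turn the product of its coordinates is at least $c_\tau v_0^2$. By (10) and (13), $G$ increases in this stage by
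$$\frac1a\Big(\int_{U(R's_c)}^{U(Rs_c)}\frac\mu A\,dE+o(1)\Big)=\frac\tau a\big(g(R)-g(R')+o(1)\big).$$

Lemma 6 and (11), (13)–(15) bound the absolute value of every later change of $G$ by
$$\frac1a\Big(\tau\big(g(R')+o(1)\big)+C\Delta_\tau+C\sqrt e\Big).$$
Since $\Delta_\tau=o(\tau)$, this proves (6). ∎

## Appendix C. Proof of Proposition 2

### C.1. The mean

Let the rescaled damping satisfy $a\le1/2$. Let $t_1\ge0$ be the first time that $r\le C_0/\tau$, with $C_0$ sufficiently large. Summing Lemma 3(a) over half-revolutions gives $\int_0^{t_1}\tau/W\le C/a$. By (8), $G$ increases by at most $C/a$ before $t_1$.

We have $E(t_1)\le C/\tau^2$. If $U\le e\le1$, then $W\ge c$ and $|W-k|\le C\sqrt e$. So on a run, or part of one, with energy at most $e$, we have $\operatorname{Var}Q\le C\min(1,\sqrt e)$. Lemma 4 now gives $\operatorname{Var}_{[t_1,\infty)}Q\le Ca^{-1}\log(2/\tau)$. By (11),
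$$|v(t)|\le C|v_0|\exp\big(Ca^{-1}\log(2/\tau)-at/2\big).$$

For $a\ge1/2$, put $F_0=\dot v^2+av\dot v+(\frac34+\frac{a^2}2)v^2$. Since $|\frac32-2Q|\le\frac12\le a$,
$$\dot F_0=-a\dot v^2-aQv^2+(\tfrac32-2Q)v\dot v\le-\tfrac a6(v^2+\dot v^2)\le-cF_0/a.$$
Also $F_0\ge a^2v^2/4$ and $F_0(0)\le Ca^2v_0^2$. Hence $|v(t)|\le C|v_0|e^{-ct/a}$.

Undo the rescaling and use $\sup_{\lambda\ge1}\lambda^{-1/2}\log(2\lambda/T)<\infty$. This proves (a).

### C.2. The standard deviation

We use rescaled variables, and constants may depend on $T$. We have $\tau\ge T/\kappa$, $u_0\ge\sqrt{\tau/2}$ and $E\le C\kappa$. Choose $B=\{|u|\le c_0\sqrt\tau\}$, with $c_0\le u_*/2$ so small that $U''\le-c$ on $B$. Then $u_0\notin B$.

Put $\nu=\min(a,1/a)$ and $\chi(u)=u(u^2-u_*^2)/(u^2+2)$. Then $|\chi'|\le C$, $\chi^2\le CU$ and $\chi^2\le\chi U'$. Outside $B$, also $\chi U'\ge cU/\log\kappa$. For a small constant $c_2$, the function $\mathcal L=E+c_2\nu\chi\dot u$ is comparable to $E$, and
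$$\dot{\mathcal L}=-a\dot u^2+c_2\nu\big(\chi'\dot u^2-a\chi\dot u-\chi U'\big)\le-c\nu(\dot u^2+\chi U').$$
So the total time spent outside $B$ before $E\le c\varepsilon^2$ is at most $C\nu^{-1}\log^2(\kappa/\varepsilon)$. It remains to bound the time in $B$.

If $a\ge3$, put $\underline u=\min(u_0,u_*)$. The set
$$\{u\ge\underline u,\ \dot u+\tfrac a2(u-\underline u)\ge0\}$$
is invariant, because $U'(u)\le2(u-\underline u)\le\frac{a^2}4(u-\underline u)$ on it. The orbit never enters $B$.

Let $a<3$. A visit to $B$ requires $E\ge c$, so Lemma 4 allows at most $Ca^{-1}\log\kappa$ visits. Between two visits the orbit passes a minimum of $U$ with speed at least $c$, and loses energy at least $ca$. Thus $|E-E_s|\ge ca$ on all visits but at most one. By Lemma 5, each of these lasts at most $C\log\kappa$. The remaining visit starts before $t_1=Ca^{-1}\log^2\kappa$.

Let $\mathcal S$ be the set of states $(u,\dot u)$ whose orbits stay in $B$ for a time $L\ge1$. Since $U''\le-c$ there, two such orbits with the same initial position separate exponentially. The vertical sections of $\mathcal S$, and hence its area, are at most $Ce^{-cL}$.

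Let $\mathcal B$ be the set of $u_0$ whose remaining visit lasts longer than $L+2$. Such $u_0$ lie above $u_*+c$, so $|U'(u_0)|\ge c$. Write $\Phi_t$ for the flow, which multiplies areas by $e^{-at}$. The map $(u_0,t)\mapsto\Phi_t(u_0,0)$ has absolute Jacobian $|U'(u_0)|e^{-at}$. It is injective for $0\le t\le c\sqrt\tau$, because $U''\le C/\tau$ keeps the zeros of $\dot u$ at least that far apart.

The image of $\mathcal B\times[0,c\sqrt\tau]$ lies in the union of the sets $\Phi_j^{-1}\mathcal S$ over integers $0\le j\le t_1+1$. Comparing areas gives
$$|\mathcal B|\le\exp(C\log^2\kappa-cL).$$
Take $L=C\log^2(\kappa/\varepsilon)$ and undo the rescaling. This proves (b). ∎

## Appendix D. Proof of Lemma 2

Put $\gamma=-\frac12\log b\asymp a\eta$. Let $\ell$ be the smallest even integer above $\max(\ell_0,4/\eta)$, where $\ell_0$ is a large constant chosen below. Then $\ell\eta\asymp1$, and $\gamma\ell^7\le Ca\eta^{-6}\le Ca^{1/7}\le1$.

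Put $\theta=\pi/\ell+\gamma$, and define $\lambda$ by $\eta^2/\lambda=|1-e^{-\gamma+i\theta}|^2$. Then $\lambda\in[1,C]$.

Define $\zeta_n\in\mathbb C$ by $\operatorname{Re}\zeta_n=u_n$ and $\operatorname{Re}(e^{\gamma-i\theta}\zeta_n)=u_{n-1}$. The recursion (4) becomes
$$\zeta_{n+1}=e^{-\gamma+i\theta}\Big(\zeta_n-i\nu\frac{ku_n}{W_n}\Big),\qquad \nu=\frac{\eta^2e^\gamma}{\lambda\sin\theta}\asymp\frac1\ell .$$
Write $\zeta_n=\sqrt{k\nu J_n/\gamma}\,e^{i\phi_n}$ and $\phi_n=(n\pi+\pi/2+\psi_n)/\ell$.

**Averaging.** Suppose that $J_n\asymp1$ and $|\psi_n|\le\pi/2-c$. Since $\ell$ is even, $|\cos\phi_n|\ge c/\ell$. Hence $u_n^2/W_n=1+O(\ell^3\gamma)$, and
$$\log\frac{\zeta_{n+1}}{\zeta_n}=\frac{i\pi}\ell-\gamma\Big(1+\frac{\tan\phi_n}{J_n}\Big)+i\gamma\Big(1-\frac1{J_n}\Big)+O(\ell^4\gamma^2).$$
Over $\ell$ steps, $\log J$ and $\psi/\ell$ move by $O(\ell^2\gamma)$. Freezing them in the sum therefore costs $O(\ell^5\gamma^2)$. For even $\ell$,
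$$\sum_{j=0}^{\ell-1}\tan(\phi+j\pi/\ell)=-\ell\cot(\ell\phi)=\ell\tan\psi.$$
So $\ell$ steps change $(J,\psi)$ by $\ell\gamma\,(J',\psi')+O(\ell^6\gamma^2)$, where
$$J'=-2(J+\tan\psi),\qquad \psi'=\ell(1-1/J).$$

**Trapping.** Put $x=J-1$, $y=\psi+\pi/4$ and $f(y)=1+\tan\psi$, so that $yf(y)\ge y^2$. Define
$$\mathcal H=\ell(x-\log J)+2\int_0^yf+xy.$$
Let $\Omega$ be the set where $\frac12\le J\le2$, $|\psi|<\pi/2$ and $\mathcal H\le3$. On $\Omega$ we have $|x|\le C/\sqrt\ell$ and $|\psi|\le\pi/2-c$. Along the averaged field,
$$\mathcal H'=-\ell x^2/J-2xy-2yf\le-(\ell/2-1)x^2-y^2\le-c\mathcal H .$$
The first two derivatives of $\mathcal H$ are $O(\ell)$ near $\Omega$. After $\ell$ steps, its new value is therefore at most
$$(1-c\ell\gamma)\mathcal H+C\ell^7\gamma^2\le(1-c\ell\gamma)\mathcal H+C\gamma.$$
These constants do not depend on $\ell_0$. For large $\ell_0$, the set $\Omega$ is thus invariant under $\ell$ steps.

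Zero initial momentum means $\tan\phi_0=(e^{-\gamma}-\cos\theta)/\sin\theta$, so $\psi_0=O(\ell^2\gamma)$. At $(J,\psi)=(1,0)$ we have $\mathcal H=\pi/2-\log2<1$. Hence every initial value with $|J_0-1|<\ell^{-1/2}$ lies in $\Omega$. For these values, $u_{j\ell}^2\asymp\nu/\gamma\asymp1/a$ for all $j\ge0$. ∎

## Appendix E. Proof of Theorem 3

Normalize $v_0=1$. Fix a large time $t_0$ and let $u_0\to\infty$.

**Step 1: entering the cone $xy>0$.** The force $ku/W$ is bounded for fixed $\tau$. So $u/u_0$ converges in $C^1[0,t_0+4]$ to the Bessel solution $2J_1(t)/t$. In particular, $u/W\to0$ boundedly and almost everywhere.

The function $D=u_0v-u$ solves $\ddot D+a\dot D+QD=-u/W$ with zero initial data. Hence $D\to0$ in $C^1$. The Wronskian $w=v\dot u-u\dot v$ solves $\dot w+aw=uv/W$, so
$$u_0t^3w(t)=\int_0^t\sigma^3\,\frac{u^2+uD}{W}\,d\sigma\longrightarrow\frac{t^4}4 .$$
Consider the first time after $t_0$ with $\phi\in\pi\mathbb Z$. At that time $r\asymp u_0$, $x\asymp1$ and $y\asymp w/r\asymp u_0^{-2}$, with $x$ and $y$ positive.

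**Step 2: amplification.** Choose $r_1=r_1(\tau)$ so large that the matrices $N$ in Lemma 3(b) have positive entries for $r\ge r_1$. By Lemma 3(a), $r\asymp u_0t^{-3/2}$ until $r$ reaches $r_1$, at a time $t_1\asymp u_0^{2/3}$.

By (10) and $\det N=1$, no half-revolution before $t_1$ decreases $xy$. Order $t_1$ of them have $r\le2r_1$, and each of these multiplies $xy$ by at least $1+c_\tau$. The factor $e^{-\int\alpha}$ is only polynomially small in $u_0$. This proves (a).

For small $\tau$ we may take $r_1=R's_c$, with $R'\in(1,2)$ fixed. At least $ct_1$ half-revolutions have $r\in[2s_c,3s_c]$, and each adds at least $c\tau$ to $\log(xy)$. So for large $u_0$,
$$
G(t_1)\ge c_3\tau t_1, \tag{16}
$$
where $c_3$ is universal.

**Step 3: crossing the strip.** Above the strip, $\Pi\le2\pi$ and $A\ge cE$, so $E$ decays at least like $t^{-c}$. The first maximum of $|u|$ in the strip therefore occurs at a time $t_2\le\tau^{-C}t_1$.

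Call $u_0$ *balanced* if some maximum of $|u|$ occurs at energy exactly $E_s$. Let $t_3$ be the time of a maximum in the strip. Assume that $E(t_3)\ge E_s$ or that $u_0$ is balanced.

Each trip between a maximum and the region $|u|\le1/2$ loses energy at least $c/t_3$. There are thus at most $C\Delta_\tau t_3$ visits to this region during $[t_2,t_3]$. By our assumption, they can be ordered so that $|E-E_s|\ge cj/t_3$ throughout the $j$-th. The rest of each turn takes bounded time. For small $\tau$, Lemma 5 gives
$$t_3-t_2\le C\sum_{j\le C\Delta_\tau t_3}\log\frac{t_3}{\tau j}\le C\Delta_\tau\log\Big(\frac1{\tau\Delta_\tau}\Big)\,t_3\le\frac{t_3}2 .$$
So $t_3\le2t_2$. One more application of Lemma 5 shows that a balanced orbit completes its last turn from the strip before time $3t_2$.

Now let $n(u_0)$ count the maxima with $E\ge E_s$. They all occur before $2t_2$, so $n(u_0)\asymp u_0^{2/3}$, with constants depending on $\tau$. These maxima are nondegenerate and depend continuously on $u_0$. Hence $n(u_0)$ is constant on any interval without balanced points. For $C=C(\tau)$ large enough, every interval $[S,CS]$ with $S$ large therefore contains a balanced point.

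**Step 4: the gain persists.** Take $u_0$ balanced. We bound the changes of $G$ after $t_1$.

- The amplitude reaches $s_c/2$ by time $Ct_1$, by Lemma 3(a). By (13) and Lemma 6(c), this stage contributes at most $C(g(R')+o(1))\tau t_1$.
- By (14) and Step 3, the strip contributes at most $C\Delta_\tau\tau^{-C}t_1$.
- The other energies above a fixed $e>0$ have $\mu=0$ and are crossed by time $C_{\tau,e}t_1$. By (13), they contribute $o(t_1)$.
- At the bottom, (15) says that $t^{5/2}\mathcal L$ is nonincreasing. So $E$ reaches $e$ at a time $t_e\le C_\tau e^{-2/5}t_1$. The remaining variation of $Q$ is at most $C\sqrt e\,t_e\le C_\tau e^{1/10}t_1$.

Choose $R'$ close to $1$, then $\tau$ small, then $e$ small. For large $u_0$ the total is at most $c_3\tau t_1/2$. By (16), $G(t)\ge c_3\tau t_1/2$ for all $t\ge t_1$.

Finally, there are at most $C_\tau t_1$ turns before $t_e$. By (11) and the last estimate in the list, $G(t)\le C_\tau t_1$. Since $t_1\asymp u_0^{2/3}$, this proves (b). ∎
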